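# StaR: Stable Rounding for Individually Fair Hard Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional individual fairness, the notion behind SenSeI, applies to deterministic classifiers as well as randomized ones. We determine the cost of insisting on a deterministic one. Take an $L$-Lipschitz randomized classifier, a Euclidean fair metric, the 0-1 loss and a transport budget $\epsilon\le 1/L$. At any fixed regularization strength $\rho\ge1$, some deterministic classifier has a SenSeI objective that exceeds the randomized classifier's risk by at most $O((L\epsilon)^{2/5})$, regardless of the dimension and the number of labels. The exponent $2/5$ is sharp, and it drops to $1/3$ for general fair metrics. The upper bound comes from a rounding scheme for $K$ labels that splits any given ball of radius $t$ with probability $O(\sqrt K Lt)$. Correlated sampling needs $K$ in place of $\sqrt K$, and so does every scheme that sees only the predicted probabilities.

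## 1 Introduction

Dwork et al. (2012) call a classifier individually fair if its distribution over outcomes is a Lipschitz function of the individual. Randomness is essential to this definition, because a Lipschitz rule with finitely many values is constant on a connected input space. Yet deployed systems must often give the same answer every time they see the same applicant.

The distributional individual fairness (DIF) of Yurochkin and Sun (2021) avoids this obstruction. For a deterministic rule, it bounds the fraction of decisions that an auditor can flip by slightly altering the applicants. Their motivating example (callbacks on résumés) and one of their evaluation measures (prediction consistency) concern decisions, while their algorithm, SenSeI, regularizes scores. This suggests a question: *given fair class probabilities, how fair can hard decisions of similar accuracy be?*

We answer it up to universal constants:

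1. we give a rounding scheme, based on a linear program, that is near-optimal on every finite instance;
2. we bound each individual's chance of an unstable decision in terms of SenSeI's own dual integrand, with a dimension-free factor $\sqrt K$ for Euclidean fair metrics;
3. we determine the worst-case price of hard decisions jointly in the budget, the number of labels and the dimension, for $\ell_q$ fair metrics with $1\le q\le2$ and for general fair metrics;
4. we show that any scheme attaining $\sqrt K$ must use more than the individual's predicted probabilities, and must be slightly biased.

## 2 Fair hard decisions with Stable Rounding (StaR)

### 2.1 The price of hard decisions

Let $\mathcal X$ be a Polish space with a continuous pseudo-metric $d$, the *fair metric*, and let $B(x,t)=\{x':d(x,x')<t\}$. For $q\in[1,2]$ and $D\in\{1,2,\dots,\infty\}$, we write $d\in\mathcal M(q,D)$ if
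$$d(x,x')=\|\varphi(x)-\varphi(x')\|_q\quad\text{for some }\varphi:\mathcal X\to\ell_q^D .$$
A Mahalanobis distance of rank $D$, such as one that ignores a sensitive subspace, belongs to $\mathcal M(2,D)$. By convention, we enlarge $\mathcal M(1,\infty)$ to contain *all* fair metrics.

A *soft classifier* is a Borel map $p$ from $\mathcal X$ to the simplex $\Delta_K$ of distributions on $K\ge2$ labels. We compare outputs in total variation, $\mathrm{TV}(v,v')=\frac12\|v-v'\|_1$. We call $p$ *$L$-fair* if $\mathrm{TV}(p(x),p(x'))\le L\,d(x,x')$ for all $x,x'$. A *hard classifier* is a Borel map $f:\mathcal X\to[K]$, which we identify with a soft classifier whose values are vertices of $\Delta_K$.

Let $P_X$ be the input distribution and $\epsilon>0$. The SenSeI regularizer is
$$R_\epsilon(p)=\sup\big\{\mathbf E_\Pi\,\mathrm{TV}(p(X),p(X')):\ X\sim P_X,\ \mathbf E_\Pi\, d(X,X')\le\epsilon\big\},$$
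where $\Pi$ is the joint law of $(X,X')$. The classifier is $(\epsilon,\delta)$-DIF if $R_\epsilon(p)\le\delta$. For continuous $p$, the duality theorem of Yurochkin and Sun (2021) states that
$$R_\epsilon(p)=\inf_{\lambda\ge0}\{\lambda\epsilon+\mathbf E\,r_\lambda(p,X)\},\qquad r_\lambda(p,x)=\sup_{x'}\{\mathrm{TV}(p(x),p(x'))-\lambda d(x,x')\}.\tag{1}$$

A *task* consists of $(\mathcal X,d)$, a law for $(X,Y)$, and a loss $\ell(y,k)\in[0,1]$. The risk is $\mathrm{Risk}(p)=\mathbf E\sum_kp_k(X)\ell(Y,k)$, and the SenSeI objective is $\mathrm{Risk}+\rho R_\epsilon$.

**Definition 2.1 (price of hard decisions).** Given $q,D,K,L,\epsilon,\rho$, let
$$\mathrm{Price}=\sup_{\text{task},\,p}\ \inf_{f\text{ hard}}\big\{\mathrm{Risk}(f)+\rho R_\epsilon(f)-\mathrm{Risk}(p)\big\}.$$
The supremum is over tasks with $d\in\mathcal M(q,D)$ and over $L$-fair $p$. We write $\mathrm{Price}_{01}$ when tasks are restricted to $Y\in[K]$ and $\ell(y,k)=\mathbf 1\{y\ne k\}$.

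If soft classifiers were allowed in the infimum, choosing $p$ itself would cost at most $\rho L\epsilon$.

### 2.2 Stable versus pairwise rounding

Correlated sampling turns $p$ into a random hard classifier that separates any *fixed* pair with probability at most $2L\,d(x,x')$. This does not control $R_\epsilon$, because the auditor chooses $X'$ after seeing the classifier. We need decisions that are constant on entire balls.

**Definition 2.2 (stable rounding).** Let $t>0$ and $\gamma:\mathcal X\to[0,\infty)$. A random hard classifier $F$ is a *$(t,\gamma)$-stable rounding* of $p$ if, for every $x$,
$$\mathrm{TV}\big(\mathrm{law}(F(x)),p(x)\big)\le\gamma(x),\qquad \mathbf P\{F\text{ is not constant on }B(x,t)\}\le\gamma(x).$$

The seed of $F$ is drawn once, before deployment. We require $F$ to be jointly measurable in the seed and the input. The second bound means that the event is contained in a jointly measurable event of probability at most $\gamma(x)$.

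Stability controls DIF. By Markov's inequality, every hard $f$ satisfies
$$R_\epsilon(f)\le P_X\{x: f\text{ is not constant on }B(x,t)\}+\epsilon/t.\tag{2}$$

### 2.3 Computing a stable rounding

Call nonnegative functions $a_1,\dots,a_K$ on $\mathcal X$ *allowances for $p$ at radius $u$* if
$$|p_k(x)-p_k(x')|\le a_k(x)+a_k(x')\quad\text{for all }k\text{ and all }x,x'\text{ with }d(x,x')<u.\tag{3}$$
Each discrepancy between two similar individuals can be charged to either of them, and the choice may depend on the label.

> **Algorithm 1: StaR**
>
> **Inputs:** a soft classifier $p$ and a radius $t$.
>
> 1. Find allowances at radius $2t$ whose totals $\sum_ka_k(x)$ are small.
> 2. Set $w_k(z)=\sup_{x\in B(z,t)}(p_k(x)-a_k(x))_+$.
> 3. Draw $(k_i,\tau_i)_{i\ge1}$ independently and uniformly from $[K]\times[0,1]$.
> 4. Set $F(z)=k_i$ for the first $i$ with $\tau_i<w_{k_i}(z)$. If there is no such $i$, set $F(z)=1$.

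**Proposition 2.3.**

(a) Given allowances at radius $2t$, StaR returns a $(t,\,2\sum_ka_k)$-stable rounding of $p$.

(b) If $\mathcal X$ is finite and $p$ has a $(t,\gamma)$-stable rounding, then $p$ has allowances at radius $t$ with $\sum_ka_k\le3\gamma$.

On a finite $\mathcal X$, step 1 is a linear program in the $K|\mathcal X|$ allowances. So whenever any method can produce a $(2t,\gamma)$-stable rounding, StaR can produce a $(t,6\gamma)$-stable one.

### 2.4 Related work

The closest work is on derandomizing binary classifiers. Cotter et al. (2019) preserve aggregate rates, and Wu et al. (2022) also control the probability of separating a fixed pair of individuals. We treat many labels and an auditor who adapts to the deployed classifier. Wicker et al. (2023) certify a variant of DIF for a given network, which is a complementary problem.

Steps 3 and 4 of StaR are correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002), which Chekuri and Ene (2011) applied to hyperedges. Applied directly to an $L$-fair classifier, it gives $\gamma=O(KLt)$. A loss linear in $K$ is unavoidable for general hypergraph labeling (Ene and Vondrák, 2014; Mirzakhani and Vondrák, 2015). Thus the rate $K$ for general metrics is essentially known, and our contribution to the rate is the improvement to $K^{1/q}$. Padded decompositions (Gupta et al., 2003) also keep balls intact, but their guarantees deteriorate with the dimension.

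Our proofs borrow several ideas. Condition (3) is a single-scale form of the gradient of Hajłasz (1996). The use of reversible chains and their resolvents comes from Ball's (1992) theory of Markov type. The factor $D^{1/q}$ parallels the random partitions of Charikar et al. (1998). Duality between robust classification and matching appears in Bhagoji et al. (2019).

## 3 Theoretical properties of StaR

All proofs are in Appendix A. The dual of step 1 describes $K$ auditors, one for each label, who exchange similar individuals within a common population. Our main tool merges them into a single auditor.

Given a distribution $\mu$ with full support on a finite set $S\subseteq\mathcal X$, a *swap* is a symmetric distribution on $S\times S$ with both marginals equal to $\mu$.

**Lemma 3.1 (merging audits).** Let $d\in\mathcal M(q,D)$. For any swaps $\Pi_1,\dots,\Pi_K$ there is a swap $\Pi$ such that
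$$\mathbf E_\Pi\,d(X,X')^q\le\sum_k\mathbf E_{\Pi_k}d(X,X')^q$$
and, for every $k$ and every $g:S\to\mathbf R$,
$$\mathbf E_{\Pi_k}|g(X)-g(X')|\le3\,\mathbf E_\Pi|g(X)-g(X')|.$$

In the Euclidean case, one audit with budget $\sqrt K u$ therefore detects at least a third of whatever each of $K$ audits of radius $u$ detects. This leads to the rounding guarantee.

**Theorem 3.2 (stable rounding).** Let $d\in\mathcal M(q,D)$, and let $p$ be a soft classifier such that each $p(x)$ has at most $s$ nonzero entries. For all $t>0$ and $\lambda\ge0$, there are allowances with which StaR is $(t,\gamma)$-stable for
$$\gamma(x)=32\min\{s,D\}^{1/q}\,\lambda t+8\,r_\lambda(p,x).$$

One may always take $s=K$. The rounding does not depend on $P_X$, and the bound holds for every individual. If $p$ is $L$-fair, then $r_L=0$, so $\gamma\le32\sqrt K Lt$ in a Euclidean space of any dimension. By (1), a DIF certificate suffices for a guarantee on average.

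**Corollary 3.3.** Let $d\in\mathcal M(q,D)$, and let $p$ be continuous and $(\epsilon,\delta)$-DIF. Then $p$ has a $(t,\gamma)$-stable rounding with
$$t=\frac{\epsilon}{4\min\{K,D\}^{1/q}},\qquad \mathbf E\,\gamma(X)\le8\delta.$$

We can now answer the question from the introduction.

**Theorem 3.4 (price of hard decisions).** Let $\rho\ge1$ and $L,\epsilon>0$. Put
$$\theta=\rho^2L\epsilon,\qquad \Psi=\min\big\{1,\ \min\{K,D\}^{1/(2q)}\,\theta^{1/2}\big\},\qquad \Psi_{01}=\min\big\{\Psi,\ \theta^{q/(2q+1)}\big\}.$$
Then
$$\tfrac18\Psi\le\mathrm{Price}\le16\,\Psi,\qquad \tfrac1{16}\Psi_{01}\le\mathrm{Price}_{01}\le24\,\Psi_{01}.$$
The lower bounds hold even when $p$ is required to be Bayes optimal.

For the 0-1 loss and $\theta\le1$, the orders of magnitude are as follows.

| Fair metric | Given $K$ and $D$ | Worst case over $K$ and $D$ |
|---|---|---|
| Euclidean | $\min\{K^{1/4}\theta^{1/2},\ D^{1/4}\theta^{1/2},\ \theta^{2/5}\}$ | $\theta^{2/5}$ |
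| General | $\min\{K^{1/2}\theta^{1/2},\ \theta^{1/3}\}$ | $\theta^{1/3}$ |

Finally, the rate in Theorem 3.2 is optimal, and two natural restrictions on the rounding scheme each rule it out. Correlated sampling has both restrictions.

**Proposition 3.5.** Fix $K,L,t$, and let $\gamma$ be a constant.

(a) Let $n=\min\{\lfloor K/2\rfloor,D\}$. There is an $L$-fair classifier on a finite space in $\mathcal M(q,D)$ whose $(t,\gamma)$-stable roundings all have $\gamma\ge\frac13\min\{1,n^{1/q}Lt/2\}$.

(b) Suppose a random map $\Phi:\Delta_K\to[K]$ makes $\Phi\circ p$ a $(t,\gamma)$-stable rounding for every $L$-fair $p$ on every finite Euclidean space. Then $\gamma\ge\frac13\min\{1,\lfloor K/2\rfloor Lt/4\}$.

(c) There is an $L$-fair $p$ on a finite Euclidean space such that every $(t,\gamma)$-stable rounding with $F(x)\sim p(x)$ for all $x$ has $\gamma\ge\min\{1,KLt/4\}$.

## 4 Summary and discussion

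Fair probabilities can be turned into distributionally fair decisions, at a cost governed by the geometry of the fair metric. For Euclidean metrics, audits of different labels combine like the steps of a random walk. This gives the factor $\sqrt K$ and the exponent $2/5$.

The results have three limitations. First, the upper bounds in Theorem 3.4 control the sum of excess risk and unfairness for one classifier. They control the two terms separately only on average over the seed. Second, StaR is efficient on a finite population, but on an infinite space we only prove that good allowances exist. Whether the rate $\sqrt K$ can be attained with few queries to $p$ is open. Third, we compare outputs in total variation, whereas the SenSeI experiments use squared distances between logits. Other output metrics can have different prices.

## Appendix A Proofs

### A.1 Allowances and stable rounding

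**Proof of Proposition 2.3(a): small allowances give a stable rounding.** Each set $\{w_k>c\}$ is a union of open balls. Hence $w_k$ is Borel, even if $a_k$ is not.

Let $z\in B(x,t)$. By definition, $w_k(z)\ge p_k(x)-a_k(x)$. Every $x'\in B(z,t)$ has $d(x,x')<2t$, so (3) gives $p_k(x')-a_k(x')\le p_k(x)+a_k(x)$. Therefore
$$|w_k(z)-p_k(x)|\le a_k(x)\qquad\text{for all }z\in B(x,t).$$
Define
$$\underline w_k(x)=\min\Big\{p_k(x),\inf_{B(x,t)}w_k\Big\},\qquad \overline w_k(x)=\max\Big\{p_k(x),\sup_{B(x,t)}w_k\Big\}.$$
These functions take values in $[0,1]$. They are Borel because infima and suprema over open balls are semicontinuous in the center. With $A=\sum_ka_k(x)$, we have
$$\sum_k\underline w_k(x)\ge1-A,\qquad 1\le\sum_k\overline w_k(x)\le1+A.$$

Let $E_x$ be the event that the first $i$ with $\tau_i<\overline w_{k_i}(x)$ also has $\tau_i<\underline w_{k_i}(x)$. This event is jointly measurable, and
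$$\mathbf P(E_x)=\frac{\sum_k\underline w_k(x)}{\sum_k\overline w_k(x)}\ge1-2A.$$
On $E_x$, step 4 returns the same label for every weight vector between $\underline w(x)$ and $\overline w(x)$. These vectors include $p(x)$ and every $w(z)$ with $z\in B(x,t)$. So on $E_x$, the classifier $F$ is constant on $B(x,t)$ and equals the label drawn using the weights $p(x)$. That label has law $p(x)$, which proves both conditions of Definition 2.2. ∎

**Proof of Proposition 2.3(b): a stable rounding gives small allowances.** Put
$$\pi_k(x)=\mathbf P\{F(x)=k\},\qquad \beta_k(x)=\mathbf P\{F(x)=k,\ F\text{ is not constant on }B(x,t)\}.$$
If $d(x,x')<t$, then
$$\pi_k(x)-\pi_k(x')\le\mathbf P\{F(x)=k\ne F(x')\}\le\beta_k(x),$$
and the same holds with $x$ and $x'$ exchanged. Hence $a_k=\beta_k+|p_k-\pi_k|$ satisfies (3) at radius $t$. Its total is at most $\gamma+2\gamma$. ∎

### A.2 Merging audits

**Proof of Lemma 3.1: one swap dominates $K$ swaps.** Swaps correspond to Markov matrices that are self-adjoint on $L^2(\mu)$, through $\Pi(x,x')=\mu(x)T(x,x')$. Under this correspondence,
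$$\mathbf E_\Pi(g(X)-g(X'))^2=2\langle g,(I-T)g\rangle_\mu.\tag{4}$$
Let $T_k$ correspond to $\Pi_k$. Put $\Lambda_k=I-T_k$, so that $0\preceq\Lambda_k\preceq2I$. Let $\Lambda=\sum_k\Lambda_k$ and $\bar T=\frac1K\sum_kT_k$, and define
$$G=(I+\Lambda)^{-1}=\sum_{j\ge0}\frac{K^j}{(K+1)^{j+1}}\,\bar T^{\,j}.$$
The series shows that $G$ is a self-adjoint Markov matrix. It runs $\bar T$ for a geometric number of steps with mean $K$. Let $\Pi$ be the corresponding swap.

Inversion reverses the order on positive definite operators, so $G\preceq(I+\Lambda_k)^{-1}$. Also, $y/(1+y)\ge y/3$ on $[0,2]$ and $y/(1+y)\le y$ on $[0,\infty)$. Thus
$$\tfrac13\Lambda_k\preceq I-(I+\Lambda_k)^{-1}\preceq I-G\preceq\Lambda.\tag{5}$$

*Domination.* Apply (4) and the lower bound on $I-G$ in (5) to the indicator $\mathbf 1\{g>c\}$. Then integrate over $c$, using
$$|g(x)-g(x')|=\int_{\mathbf R}\big(\mathbf 1\{g(x)>c\}-\mathbf 1\{g(x')>c\}\big)^2\,dc.$$
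This gives $\mathbf E_{\Pi_k}|g(X)-g(X')|\le3\,\mathbf E_\Pi|g(X)-g(X')|$.

*Cost.* If $q=1$, the triangle inequality and stationarity bound $\mathbf E_\Pi d$ by $K$ times the mean length of one step of $\bar T$. That product equals $\sum_k\mathbf E_{\Pi_k}d$. This argument applies to every pseudo-metric.

If $1<q\le2$, the space $(\ell_q,\|\cdot\|_q^{q/2})$ embeds isometrically in Hilbert space (Schoenberg, 1938). So on $S$ we can write $d(x,x')^q=\sum_i(g_i(x)-g_i(x'))^2$ with finitely many real functions $g_i$. Apply (4) and $I-G\preceq\Lambda$ to each $g_i$, and sum. ∎

In low dimension a different swap is cheaper.

**Lemma A.1.** Let $d\in\mathcal M(q,D)$ with $D<\infty$, and let $u>0$. There is a swap $\Pi$ with $\mathbf E_\Pi d\le2D^{1/q}u$ such that
$$\mathbf E_{\Pi'}|g(X)-g(X')|\le4\,\mathbf E_\Pi|g(X)-g(X')|$$
for every $g:S\to\mathbf R$ and every swap $\Pi'$ supported on $\{d\le u\}$.

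*Proof.* Draw $X\sim\mu$ and set $Z=\varphi(X)+uN$, where $N$ is an independent standard Gaussian vector in $\mathbf R^D$. Let $X'$ be a conditionally independent copy of $X$ given $Z$, and let $\Pi$ be the law of $(X,X')$. Then $\Pi$ is a swap, and
$$\mathbf E_\Pi d\le2u\,\mathbf E\|N\|_q\le2D^{1/q}u.$$

Let $\psi_x$ be the density of $\varphi(x)+uN$. Define
$$e(x,z)=\mathbf E\big[|g(x)-g(X')|\,\big|\,Z=z\big],\qquad \bar e(x)=\int e(x,z)\psi_x(z)\,dz.$$
Then $\mathbf E_\mu\bar e=\mathbf E_\Pi|g(X)-g(X')|$.

If $d(x,y)\le u$, then $\|\varphi(x)-\varphi(y)\|_2\le u$, and Pinsker's inequality gives $\int\min\{\psi_x,\psi_y\}\ge\frac12$. Integrating $|g(x)-g(y)|\le e(x,z)+e(y,z)$ against $\min\{\psi_x,\psi_y\}$ yields
$$|g(x)-g(y)|\le2\bar e(x)+2\bar e(y).$$
Averaging over $\Pi'$ finishes the proof. ∎

### A.3 The rounding guarantee

**Proof of Theorem 3.2.** Let $m=\min\{s,D\}$ and $u=2t$. By Proposition 2.3(a), it suffices to find allowances at radius $u$, with values in $[0,1]$, such that
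$$\sum_ka_k(x)\le8\lambda m^{1/q}u+4r_\lambda(p,x)\quad\text{for all }x.\tag{6}$$

*Reduction to an average.* Each constraint in (3) and (6) is closed and involves finitely many coordinates of the compact space $[0,1]^{[K]\times\mathcal X}$. It therefore suffices to satisfy the constraints on each finite $S\subseteq\mathcal X$.

The $[0,1]$-valued allowances on $S$ form a nonempty compact convex set. By the minimax theorem, it suffices to show that for each distribution $\mu$ on $S$, some allowances satisfy (6) on average over $\mu$. By continuity in $\mu$, we may assume that $\mu$ has full support.

*One linear program per label.* Let $\mathcal E_k$ be the set of pairs $\{x,x'\}\subseteq S$ with $d(x,x')<u$ and $p_k(x)\ne p_k(x')$. Let $a_k\ge0$ minimize $\mathbf E_\mu a_k$ subject to (3). We may take $a_k\le1$, since truncation at 1 preserves (3). By linear programming duality,
$$\mathbf E_\mu a_k=\max\Big\{\sum_{\{x,x'\}\in\mathcal E_k}\omega_{xx'}|p_k(x)-p_k(x')|\ :\ \omega\ge0,\ \sum_{x'}\omega_{xx'}\le\mu(x)\ \text{ for all }x\Big\}.$$
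From an optimal $\omega$, form a swap $\Pi_k$ by putting mass $\omega_{xx'}$ on each of $(x,x')$ and $(x',x)$, and the remaining mass on the diagonal. Then
$$\mathbf E_\mu a_k=\tfrac12\mathbf E_{\Pi_k}|p_k(X)-p_k(X')|.$$
Every pair in $\mathcal E_k$ has an endpoint at which $p_k>0$. So $\Pi_k$ has off-diagonal mass at most $2\mu\{p_k>0\}$, and
$$\sum_k\mathbf E_{\Pi_k}d^q\le2u^q\sum_k\mu\{p_k>0\}\le2su^q.$$

*Merging.* If $s\le D$, use Lemma 3.1 and Jensen's inequality. Otherwise, use Lemma A.1. In both cases we obtain a swap $\Pi$ with $\mathbf E_\Pi d\le2m^{1/q}u$ that dominates every $\Pi_k$ with constant 4. Hence
$$\mathbf E_\mu\sum_ka_k\le2\,\mathbf E_\Pi\|p(X)-p(X')\|_1=4\,\mathbf E_\Pi\mathrm{TV}(p(X),p(X'))\le4\lambda\,\mathbf E_\Pi d+4\,\mathbf E_\mu r_\lambda(p,X).$$
The last step uses the definition of $r_\lambda$. This is the averaged form of (6). ∎

**Proof of Corollary 3.3.** The function of $\lambda$ in (1) is lower semicontinuous by Fatou's lemma, and it tends to infinity as $\lambda\to\infty$. So its infimum is attained. At a minimizer, Theorem 3.2 with $s=K$ gives $\gamma(x)=8(\lambda\epsilon+r_\lambda(p,x))$. The mean of this function is $8R_\epsilon(p)\le8\delta$. ∎

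### A.4 Upper bounds in Theorem 3.4

A constant classifier shows that both prices are at most 1.

Let $p$ be $L$-fair with at most $s$ nonzero entries at each point, and let $m=\min\{s,D\}$. Theorem 3.2 with $\lambda=L$ gives a $(t,\gamma)$-stable rounding $F$ with $\gamma=32m^{1/q}Lt$. The loss lies in $[0,1]$, so $\mathbf E\,\mathrm{Risk}(F)\le\mathrm{Risk}(p)+\gamma$. By (2), Fubini's theorem and $\rho\ge1$, some realization $f$ of $F$ satisfies
$$\mathrm{Risk}(f)+\rho R_\epsilon(f)-\mathrm{Risk}(p)\le\rho\,(64m^{1/q}Lt+\epsilon/t).$$
The best choice of $t$ makes the right side equal to
$$16\,m^{1/(2q)}\theta^{1/2}.\tag{7}$$
Taking $s=K$ proves $\mathrm{Price}_{01}\le\mathrm{Price}\le16\Psi$.

For the 0-1 loss we can first discard unlikely labels. We may assume $\theta<1$. Put $n_*=\theta^{-q/(2q+1)}$ and $s=\lceil n_*\rceil\le2n_*$. Given any $L$-fair $p$, define
$$\tilde p_k=(p_k-1/s)_+\quad(k\ge2),\qquad \tilde p_1=1-\sum_{k\ge2}\tilde p_k.$$
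Fewer than $s$ labels have $p_k(x)>1/s$, so $\tilde p(x)$ has at most $s$ nonzero entries. Since $\tilde p_k\ge p_k-1/s$ for all $k$, the 0-1 risk rises by at most $1/s$.

To see that $\tilde p$ is $L$-fair, order a given pair so that $\tilde p_1(x)\le\tilde p_1(x')$. Then
$$\mathrm{TV}(\tilde p(x),\tilde p(x'))=\sum_{k\ge2}(\tilde p_k(x)-\tilde p_k(x'))_+\le\sum_k(p_k(x)-p_k(x'))_+\le L\,d(x,x').$$
Applying (7) to $\tilde p$ gives
$$\mathrm{Price}_{01}\le\frac1s+16\,s^{1/(2q)}\theta^{1/2}\le(1+16\sqrt2)\,\theta^{q/(2q+1)}\le24\,\theta^{q/(2q+1)}.\qquad∎$$

### A.5 Lower bounds in Theorem 3.4

**The tasks.** Let $n_{\max}=\min\{\lfloor K/2\rfloor,D\}$, so that $n_{\max}\ge\min\{K,D\}/3$. Fix an integer $1\le n\le n_{\max}$ and put $b=1/(2Ln^{1/q})$. Let $X$ be uniform on $\mathcal X=[-2b,2b]^n$, equipped with the $\ell_q$ distance.

Index $2n$ of the labels by $(j,\sigma)\in[n]\times\{\pm1\}$. Let $\kappa$ denote clipping to $[-1,1]$, and set
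$$p_{j,\sigma}(x)=\frac{1+\sigma\,\kappa(x_j/b)}{2n}.\tag{8}$$
All other labels have probability zero. This classifier is $L$-fair because
$$\mathrm{TV}(p(x),p(x'))\le\frac{\|x-x'\|_1}{2nb}\le L\|x-x'\|_q.$$

Call a label *wrong* at $x$ if $p(x)$ gives it probability zero. Thus $(j,\sigma)$ is wrong exactly when $\sigma x_j\le-b$. Let $\mathrm{err}(f)$ be the probability that $f(X)$ is wrong at $X$. We use two tasks.

- *General loss.* Let $Y$ be the set of labels that are wrong at $X$, and let $\ell(Y,k)=\mathbf 1\{k\in Y\}$. Then $\mathrm{Risk}(f)-\mathrm{Risk}(p)=\mathrm{err}(f)$.
- *0-1 loss.* Given $X$, let $Y$ be uniform on the labels that are not wrong. There are at most $2n$ of them, so $\mathrm{Risk}(f)-\mathrm{Risk}(p)\ge\mathrm{err}(f)/(2n)$.

In both tasks, $p$ is Bayes optimal.

**Claim.** If $\mathrm{err}(f)<1/8$, then $R_\epsilon(f)\ge\frac12\min\{1,(n^{1/q}L\epsilon)^{1/2}\}$.

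*Proof.* For each label $(j,\sigma)$ and each full segment $I$ of the cube parallel to axis $j$, consider the slice $C=I\cap f^{-1}(j,\sigma)$. Write $|C|$ for its length. Call the slice *partial* if $|C|<4b$, and let $V$ be the union of the partial slices. By Fubini's theorem, $V$ is Borel.

On a slice that is not partial, $f$ is wrong on a quarter of its length. Labels not of the form $(j,\sigma)$ are always wrong. Thus $\mathrm{err}(f)\ge(1-P_X(V))/4$, which gives $P_X(V)>1/2$.

Let $t=\min\{4b,\sqrt{8b\epsilon}\}$, and let $U$ be the open set of points $x$ such that $f$ is not constant on $B(x,t)$. Every partial slice satisfies
$$|C\cap U|\ge\min\{|C|,t\}\ge\frac{t}{4b}|C|.$$
To see the first inequality, let $g$ be the distance to the nonempty set $I\setminus C$, as a function on $I$. If $g<t$ on $C$, then $C\subseteq U$. Otherwise the 1-Lipschitz function $g$ takes every value in $[0,t]$. In that case the set $\{0<g<t\}$, which lies in $C\cap U$, has length at least $t$.

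Integrating over segments and summing over labels gives $P_X(U)\ge t/(8b)$.

Enumerate a countable set that contains a dense subset of each label class. For $x\in U$, let $x'$ be the first listed point of $B(x,t)$ with $f(x')\ne f(x)$. This choice is measurable. Apply the map $x\mapsto x'$ on a subset of $U$ of mass $t/(8b)$, and leave all other points fixed. The transport cost is at most $t^2/(8b)\le\epsilon$. Hence $R_\epsilon(f)\ge t/(8b)$, which equals the claimed bound. ∎

**Choosing $n$.** Excess risk is nonnegative in both tasks and $\rho\ge1$. The claim therefore gives
$$\mathrm{Price}\ge\min\Big\{\frac18,\ \frac12n^{1/(2q)}\theta^{1/2}\Big\},\qquad \mathrm{Price}_{01}\ge\min\Big\{\frac1{16n},\ \frac12n^{1/(2q)}\theta^{1/2}\Big\}.$$
Taking $n=n_{\max}$ in the first bound gives $\mathrm{Price}\ge\Psi/8$.

In the second bound, take $n=1$ if $\theta\ge1$, which gives $1/16$. If $\theta<1$, take $n=\min\{n_{\max},\lfloor n_*\rfloor\}$ with $n_*=\theta^{-q/(2q+1)}$. Then $1/n\ge1/n_*\ge\Psi_{01}$. Also $n\ge\min\{K,D,n_*\}/3$, so $n^{1/(2q)}\theta^{1/2}\ge\Psi_{01}/\sqrt3$. Thus $\mathrm{Price}_{01}\ge\Psi_{01}/16$. ∎

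### A.6 Proof of Proposition 3.5

Restrict the classifier (8) to $S=\{-c,c\}^n$, where $0<c\le b$. Flipping coordinate $j$ moves a point by $2c$ and changes $p_{j,\sigma}$ by $c/(nb)$. So for allowances at any radius greater than $2c$, the average of each $a_{j,\sigma}$ over $S$ is at least $c/(2nb)$. Summing over the $2n$ labels and using Proposition 2.3(b), every stable rounding at such a radius satisfies
$$\gamma\ge\frac{c}{3b}.\tag{9}$$

**(a) The rate is optimal.** Take $c=\min\{b,t/4\}$ in (9).

**(b) Schemes that see only $p(x)$.** Take $q=1$, $n=\lfloor K/2\rfloor$ and $c=\min\{b,t/8\}$. A ball of radius $3c$ in $S$ consists of a point and its $n$ neighbors. The values of $p$ on this ball are pairwise within $4Lc\le Lt/2$ in total variation.

Assign these values to the vertices of a regular Euclidean simplex of side $t/2$. The resulting classifier is $L$-fair, and the whole simplex lies in the ball of radius $t$ around any vertex. By hypothesis, $\Phi$ has bias at most $\gamma$ at each of these values, and it is constant on them with probability at least $1-\gamma$. Hence $\Phi\circ p$ is $(3c,\gamma)$-stable on $S$. Now (9) gives the bound, since $c/b=\min\{1,nLt/4\}$.

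**(c) Unbiased schemes.** Let $x_0,\dots,x_K$ be the vertices of a regular Euclidean simplex of side $t/2$, and put $\eta=\min\{1/K,Lt/4\}$. Let $p(x_0)$ be uniform. Obtain $p(x_k)$ from $p(x_0)$ by moving mass $\eta$ from label $k$ to any other label. All pairwise total variation distances are at most $2\eta\le Lt/2$, so $p$ is $L$-fair.

If $F(x)\sim p(x)$ for all $x$, then each of the $K$ disjoint events $\{F(x_0)=k\ne F(x_k)\}$ has probability at least $\eta$. On each of them, $F$ is not constant on $B(x_0,t)$. Therefore $\gamma\ge K\eta=\min\{1,KLt/4\}$. ∎
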